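# Multidimensional Auctions with Many Buyers: One-Dimensional Approximations and Tight Rates

Claude

*Autonomous unpublished manuscript*

A seller who can supply one object in any of $J$ quality grades faces an auction problem of dimension $J$. This paper asks how quickly competition makes that problem one-dimensional. We assume constant costs and $N\ge2$ ex ante identical buyers whose values are bounded and independent across buyers and across grades. We show that a deterministic clock auction, built from $J$ one-dimensional pricing problems, earns at least a fraction $1-\sqrt{2/N}$ of the optimal Bayesian profit, for any number of grades and any marginal distributions. With at least $7\sqrt N+5$ additional buyers, it matches the optimal profit from the original $N$.

Both rates are tight up to constant factors, already with two grades. Moreover, for large $N$ there are three-grade instances in which every dominant-strategy mechanism, randomized or not, loses a fraction of order $1/\sqrt N$.

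Finally, the loss is $O(1/N)$ when hazard rates are monotone. With nonidentical buyers it is $O(\sqrt\sigma)$, where $\sigma$ is the largest share of a Myerson benchmark that is lost by removing one buyer.

*Subject classifications:* bidding; auctions; multidimensional types; approximation.

## 1. Introduction

This paper studies the sale of a single object whose quality the seller can choose. When each buyer's private information is one number, Myerson (1981) gives the optimal auction. When a buyer has a separate value for each grade, optimal mechanisms can require lotteries and depend delicately on the prior, even with one buyer (Rochet and Choné 1998, Manelli and Vincent 2007).

Belloni, Lopomo, and Wang (2010) formulated the problem with several buyers and solved discretizations of it. In their two-grade example, the computed buyer surplus resembles a maximum of two functions, each depending on the value of one grade only. This led them to the *exclusive buyer mechanism*, a second-price auction for the right to choose a grade at fixed add-on prices. They contrast its good performance with the complexity of the single-buyer problem. Kushnir and Michelson (2022) report further simulations, in some of which it falls short of the optimum.

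The contrast suggests a question. Does competition itself make the problem one-dimensional, and if so, how many buyers does it take as the number of grades grows?

Haghpanah and Hartline (2015) give sufficient conditions for a one-dimensional mechanism to be exactly optimal. For general independent values, the guarantees we know are constants that do not approach one as $N$ grows. Table 1 lists the closest ones, for simple and for dominant-strategy mechanisms.

**Table 1.** Guarantees for one object with several grades and identical buyers.

| Source | Mechanism | Values across grades | Fraction of optimum |
|---|---|---|---|
| Alaei et al. (2013) | Second price with reserve | i.i.d., regular | $1/4$ |
| Alaei et al. (2013) | Sequential menus of lotteries | Arbitrary | $1-1/e$ |
| Present paper | Deterministic clock auction | Independent, bounded | $1-\Theta(1/\sqrt N)$ |

We make three contributions, all for independent, bounded values. First, we show that a clock auction loses at most a fraction $\sqrt{2/N}$ of the optimal profit, and that $O(\sqrt N)$ additional buyers eliminate the loss. Neither bound depends on $J$. The constant in our sharpest bound is the one from the birthday problem. Second, we show that both rates are tight. Third, we show that the worst-case cost of requiring dominant strategies is also of order $1/\sqrt N$, even when lotteries are allowed.

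The closest analyses concern $m$ distinct goods and additive buyers. Following Bulow and Klemperer (1996) and Eden et al. (2017), Beyhaghi and Weinberg (2019) show that $O(\sqrt{Nm})$ additional buyers let separate auctions match the optimum. For $m<N$, Derakhshan et al. (2024) show that this many are needed, using an instance in which the relative loss is exponentially small in $\sqrt{N/m}$. Yao (2017) separates Bayesian from dominant-strategy revenue in that model, and Yin (2026) finds the order of the gap for uniform values. In our model the grades compete for one unit of supply, so separate auctions are infeasible, and the dependence on the dimension disappears.

We borrow several ideas. The benchmark that treats each buyer–grade pair as a separate bidder is due to Chawla et al. (2007). The upper bound involving second-highest values is due to Chawla et al. (2015) and Cai et al. (2016). Bounding a value by the virtual values above it is the method of Beyhaghi and Weinberg (2019). The clock auction applies the marginal revenue principle of Alaei et al. (2013) to grade prices. Our lower bounds embed two bundling examples from Hart and Nisan (2017) and, like Derakhshan et al. (2024), target buyers who value two alternatives highly.

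Section 2 sets up the model. Section 3 defines the clock auction and states its guarantees, and §4 gives the lower bounds. Section 5 returns to the exclusive buyer mechanism. Proofs are in the appendices.

## 2. The Model

There are $N$ risk-neutral buyers and one object, which the seller can produce in grade $j\in\{1,\dots,J\}$ at cost $c_j$. Buyer $i$ values grade $j$ at $v^i_j$. We work with *net values* $w^i_j=v^i_j-c_j$, which may be negative, and we measure payments net of expected production cost. Profit is then the sum of payments.

**ASSUMPTION 1.** *(i) The $NJ$ net values are bounded and mutually independent. (ii) The distribution of $w_j^i$ does not depend on $i$.*

Atoms are allowed, and types range over the product of the supports. Assumption 1 is in force throughout, except that Theorem 10 drops (ii).

A *single-buyer mechanism* $(Q,m)$ gives type $w$ grade $j$ with probability $Q_j(w)$ and charges $m(w)$. It satisfies $X(w):=\sum_jQ_j(w)\le1$ and

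$$U(w):=w\cdot Q(w)-m(w)\ \ge\ \max\{0,\ w\cdot Q(w')-m(w')\}\qquad\text{for all }w,w'.$$

A mechanism for $N$ buyers allocates the object at most once. It is *Bayesian* if each buyer's interim allocation and payment form a single-buyer mechanism. It is a *dominant-strategy* mechanism if his allocation and payment form one for every profile of rival reports.¹ Both classes allow lotteries. We write $OPT_N$ and $DS_N$ for the suprema of expected profit over them.

We call a mechanism *single-grade* in either of two cases:

- It is Bayesian, and each type's interim allocation has at most one positive coordinate. Buyer surplus is then a maximum of one-dimensional functions.
- It is a deterministic dominant-strategy mechanism.

The *revenue curve* of grade $j$ is $a\mapsto a\max\{p:\Pr(w_j\ge p)\ge a\}$. The grade is *regular* if this curve is concave. Let $\varphi_j(w_j)$ be the positive part of the ironed virtual value, that is, of the slope of the curve's least concave majorant at the quantile of $w_j$. We use the following standard facts (Myerson 1981; see Monteiro and Svaiter 2010 for general distributions).

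**LEMMA 2.** *(i) $\varphi_j$ is nondecreasing, and $\varphi_j(w_j)\le w_j$ whenever $\varphi_j(w_j)>0$.*

*(ii) Let $A=\{\varphi_j>y\}$ with $y\ge0$, or $A=\{\varphi_j\ge y\}$ with $y>0$. If $A$ is nonempty, then $(\inf A-y)\Pr(A)=E(\varphi_j-y)^+$.*

*(iii) Every single-buyer mechanism that sells only grade $j$, and depends only on $w_j$, satisfies $Em\le E[\varphi_jQ_j]$.*

Buyer $i$'s *score* is $\Phi_i=\max_j\varphi_j(w^i_j)$. Let $G$ be its distribution function, and let $\pi(\lambda)=E(\Phi_i-\lambda)^+=\int_\lambda^\infty(1-G)$. We write $\Lambda$ for the highest score and $\lambda_i$ for the highest score among $i$'s rivals. The benchmark

$$M_N:=E\Lambda=\int_0^\infty(1-G^N)\,dy$$

is Myerson's optimal profit when each buyer–grade pair bids separately.

Let $W_i$ and $S_i$ be buyer $i$'s highest and second-highest net values, with $S_i=-\infty$ if $J=1$. Put $S^*=\max_iS_i$. The next lemma is essentially known from the works cited above, and we include its short proof.

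**LEMMA 3.** *(i) A single-grade mechanism earns at most $M_N$. (ii) $OPT_N\le E\max\{\Lambda,S^*\}$.*

## 3. One-Dimensional Approximation

**DEFINITION 4.** In the *clock auction*, the buyer with the highest positive score wins, and ties go to the lowest index. Given the rivals' reports, let $A_j$ be the set of net values whose virtual value $\varphi_j$ would make buyer $i$ win, and let $p_j=\inf A_j$. If he wins, he receives a grade maximizing $w^i_j-p_j$ among those with $w_j^i\in A_j$, and he pays $p_j$. Losers pay nothing. The expected profit is $CLK_N$.

The name reflects an ascending implementation. An index $y$ rises from zero, and each grade is posted at its monopoly price for cost $c_j+y$. Buyers leave when they want no grade, and the last buyer chooses at the final prices. With $T$ sorted support points per grade, the $J$ concave majorants take $O(JT)$ operations to compute. The linear program of Belloni et al. (2010) has order $JT^J$ variables.

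**LEMMA 5.** *The clock auction is a deterministic dominant-strategy mechanism, and for $N\ge2$,*

$$CLK_N\ge\int_0^\infty\Big[1-G^{N-1}\big(1+(N-1)(1-G)^2\big)\Big]dy. \tag{1}$$

It remains to bound $S^*$. If all $NJ$ net values are listed in decreasing order, then $S^*$ is the first entry whose owner has already appeared. This suggests the birthday problem. Define

$$b_N=\sum_{k=1}^N\frac{N!}{(N-k)!\,N^k}=N\int_0^\infty(1+u)^{N-1}e^{-Nu}\,du .$$

This is Ramanujan's $Q$-function, which is asymptotic to $\sqrt{\pi N/2}$ (Flajolet et al. 1995). It is the expected number of distinct birthdays seen before the first repeat, in a year of $N$ days.

**LEMMA 6.** *We have $1\le b_N\le\sqrt{2N}$, and $E(S^*-\lambda)^+\le b_N\,\pi(\lambda)$ for every $\lambda\ge0$. Consequently,*

$$OPT_N\le M_N+b_N\,(M_{N+1}-M_N).$$

For $N=1$ this gives $OPT_1\le M_2\le 2M_1$, which recovers the factor two of Chawla et al. (2015). Combining the two lemmas gives our main guarantee.

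**THEOREM 7.** *For all $N\ge2$ and all $J$,*

$$CLK_N\ \ge\ \frac{N-1}{N+b_N}\,OPT_N\ \ge\ \Big(1-\sqrt{2/N}\Big)OPT_N .$$

**Table 2.** The guarantee of Theorem 7.

| $N$ | 2 | 3 | 5 | 10 | 100 | 1,000 |
|---|---|---|---|---|---|---|
| $(N-1)/(N+b_N)$ | 0.285 | 0.409 | 0.532 | 0.658 | 0.882 | 0.961 |

A small relative loss need not be recoverable with few additional buyers, because profit may be nearly flat in $N$. The next result therefore needs a separate argument.

**THEOREM 8.** *For all $N\ge1$ and all $J$, if $n\ge N+7\sqrt N+5$, then $CLK_n\ge OPT_N$.*

Convergence is faster when monopoly pricing never excludes almost all of the buyers whose value exceeds cost.

**THEOREM 9.** *Let $N\ge2$ and $\rho\in(0,1]$. Suppose that*

$$\Pr(\varphi_j>y)\ge\rho\Pr(w_j>y)\qquad\text{for all }j\text{ and all }y\ge0. \tag{2}$$

*Then $CLK_N\ge(1-6/(\rho N))\,OPT_N$. Densities with nondecreasing hazard rates satisfy (2) with $\rho=1/e$.*

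Finally, the guarantee does not rest on symmetry. It is enough that no single buyer is important. With nonidentical buyers, the clock auction uses each buyer's own virtual values.

**THEOREM 10.** *Let $N\ge2$ and impose only Assumption 1(i). Suppose that removing any one buyer lowers $M:=E\Lambda$ by at most $\sigma M$. Then $CLK_N\ge(1-18\sqrt\sigma)\,OPT_N$.*

With identical buyers one can take $\sigma=1/N$.

## 4. Lower Bounds

Suppose that each buyer wants each of two grades with probability of order $1/\sqrt N$, and strongly dislikes it otherwise. Then, with constant probability, some buyer wants both. The seller can reach this buyer with a lottery, because the unwanted grade in it repels almost everyone else. Facing him, she gains in the same way as from bundling two goods.

**THEOREM 11.** *For every $N$ there is an instance with two i.i.d. regular grades in which*

$$DS_N\ge\Big(1+\frac1{120\sqrt N}\Big)M_N,\qquad\text{and}\qquad M_n<DS_N\ \text{ whenever }n<N+\frac{\sqrt N}{120}.$$

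*There is also an absolute constant $\gamma>0$ with the following properties.*

*(a) For every $N$ and $\rho\le1/20000$, some instance with two i.i.d. regular grades satisfies (2) and has $DS_N\ge(1+\gamma\min\{N^{-1/2},(\rho N)^{-1}\})M_N$.*

*(b) For every $N$, some instance with three grades, zero costs, and nonnegative values has $DS_N\ge(1+\gamma/\sqrt N)M_N$.*

By Lemma 3(i), no single-grade mechanism improves on the rates in Theorems 7 and 8. For $\rho\le1/20000$, none improves on the better of the rates in Theorems 7 and 9.

The mechanism behind Theorem 11 itself has dominant strategies. One might therefore hope that adding lotteries to the clock auction would give a faster rate. It does not.

**THEOREM 12.** *For every sufficiently large $N$ there is an instance with three grades and finite supports in which*

$$OPT_N\ge\Big(1+\frac1{2500\sqrt N}\Big)DS_N.$$

In this instance the best menu for a buyer who wants two grades serves some types with only half probability. A Bayesian mechanism can serve those types when no rival wants the object. A dominant-strategy mechanism must keep the menu incentive compatible against each profile of rivals, so it cannot shift them in this way without a loss.

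**COROLLARY 13.** *Over all instances satisfying Assumption 1, the worst-case fraction of $OPT_N$ that is lost is $\Theta(1/\sqrt N)$ for each of the following: the clock auction, the best single-grade mechanism, and the best dominant-strategy mechanism.*

The corollary combines Theorems 7, 11, and 12 with Lemma 3(i).

## 5. Insights and Discussion of the Exclusive Buyer Mechanism

The clock auction can be read as an exclusive buyer mechanism whose add-on prices move with the second-highest bid. When the grades are symmetric, the add-on prices need not move.

**COROLLARY 14.** *Suppose the net values of the $J$ grades are i.i.d. and regular. Consider the exclusive buyer mechanism with add-on prices $c_j-c_1$ and the monopoly reserve. Theorems 7–9 hold with its profit in place of $CLK$.*

For bounded values, this lowers the factor 4 of Alaei et al. (2013) to $3.5$ with two buyers, and to $1+O(1/\sqrt N)$ in general. By Theorem 11, no choice of add-on prices and reserve has a better worst-case rate on this class.

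Without regularity, fixed prices need not approach the optimum. Let $J=1$, and let the net value be $1/(N\varepsilon)$ with probability $\varepsilon$ and $1$ otherwise. As $\varepsilon\to0$, the optimal profit tends to $2-1/N$, while the profit of the best second-price auction with a reserve tends to $1$.

Independence across grades is also essential. With correlated values, lotteries can raise single-buyer revenue by an arbitrarily large factor (Briest et al. 2015). This gap persists for every $N$ if each buyer draws such a type with a very small probability and has zero values otherwise.

Our upper and lower bounds match in order only, and we do not determine the best constants. The lower-bound instances have atoms and, except in Theorem 11(b), negative net values. They therefore lie outside the smoothness and sign conditions that Belloni et al. (2010) impose for their discretization. The guarantees of §3 need neither condition.

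## Appendix A. Auxiliary Technical Results

We drop the buyer index when only one buyer is involved.

**LEMMA 15.** *Let $(Q,m)$ be a single-buyer mechanism. Let $R_1,\dots,R_J$ be disjoint sets of types such that $R_j$ is preserved when $w_j$ increases, and such that $Q=0$ outside their union. Then*

$$Em\le\sum_jE\Big[\Big(\varphi_jQ_j+\sum_{k\ne j}w_kQ_k\Big)1_{R_j}\Big].$$

PROOF. Types outside the union pay at most zero. Fix $j$ and $w_{-j}$, and let $u_0\ge0$ be the infimum of $U$ on the corresponding section of $R_j$, assumed nonempty. Give a value in this section grade $j$ with probability $Q_j(w)$, at the price $m(w)-\sum_{k\ne j}w_kQ_k(w)+u_0$. Give lower values nothing.

A value in the section obtains $U-u_0\ge0$ and cannot gain by misreporting. From any of these offers, a lower value obtains no more than any value in the section would, hence at most $\inf(U-u_0)=0$. Now apply Lemma 2(iii), integrate over $w_{-j}$, and sum over $j$. ∎

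**LEMMA 16.** *Under Assumption 1(i) the following hold.*

*(i) If $\Pr(W\le s)=e^{-h}$, then $\Pr(S\le s)\ge(1+h)e^{-h}$. In particular, $\Pr(S>s)\le\Pr(W>s)^2$.*

*(ii) For $s\ge\lambda\ge0$, $\ (s-\lambda)\Pr(W>s)+E(S-s)^+\le\pi(\lambda)$.*

*(iii) $\Pr(\Lambda\le y<S^*)\le\Pr(\Lambda\le y)\Pr(S^*>y)$. Hence $OPT_N\le E\Lambda+E(S^*-\Lambda')^+$, where $\Lambda'$ is an independent copy of $\Lambda$.*

PROOF. (i) The case $h=\infty$ is trivial. Otherwise write $\Pr(w_j\le s)=e^{-h_j}$. Then

$$\Pr(S\le s)=e^{-h}\Big(1+\sum_j(e^{h_j}-1)\Big)\ge(1+h)e^{-h}.$$

The second claim follows from $h\ge1-e^{-h}$.

(ii) When $W>s$, sell the buyer his favorite grade at the price $\max\{s,S\}$, breaking ties by index. For each $j$ and $w_{-j}$ this is a posted price for grade $j$. Lemma 2(iii) therefore gives

$$E[\max\{s,S\};W>s]\le E[\Phi;W>s]\le\lambda\Pr(W>s)+\pi(\lambda).$$

(iii) Both $\Lambda$ and $S^*$ are nondecreasing functions of independent variables. By the inequality of Harris (1960), an increasing event and a decreasing event are then nonpositively correlated. Integrate over $y\ge0$ and use Lemma 3(ii). ∎

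## Appendix B. Proofs of §§2 and 3

Throughout this appendix, $x=1-G$.

PROOF OF LEMMA 3. For (i), apply Lemma 15 with $R_j=\{Q_j>0\}$. This set is preserved when $w_j$ increases, because incentive compatibility makes $Q_j$ nondecreasing in $w_j$. We get $Em\le E[\Phi X]$. In the Bayesian case we apply this to each interim mechanism, and in the deterministic case to each profile of rival reports.

For (ii), let $R_j$ be the set on which $j$ is the first maximizer of $w_j$. Lemma 15 gives $Em\le E[\max\{\Phi,S\}X]$.

In both parts, sum over buyers and use that the object is allocated at most once. Assumption 1(ii) is not needed. ∎

PROOF OF LEMMA 5. The prices $p_j$ do not depend on buyer $i$'s report. Moreover, $w_j\ge p_j$ on $A_j$ and $w_j\le p_j$ off $A_j$. Truthful reporting therefore selects a best option among these prices and not buying.

Fix the rivals' reports. By Lemma 2, $p_j\ge\lambda_i$ and $(p_j-\lambda_i)\Pr(A_j)=E(\varphi_j-\lambda_i)^+$. The buyer pays at least $\lambda_i$ when he wins, and he pays $p_j$ when $j$ is the only grade with $w_j\in A_j$. His expected payment is thus at least

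$$\lambda_i\Pr(i\text{ wins})+\sum_jE(\varphi_j-\lambda_i)^+\prod_{k\ne j}\Pr(w_k\notin A_k)\ \ge\ \lambda_i\Pr(i\text{ wins})+\pi_i(\lambda_i)\Pr(i\text{ loses}).$$

Here $\pi_i$ is buyer $i$'s function $\pi$. Let $\Phi_{(2)}$ be the second-highest score. Summing over buyers gives, without Assumption 1(ii),

$$CLK_N\ge E\Phi_{(2)}+\sum_iE\big[\pi_i(\lambda_i)1\{i\text{ loses}\}\big]. \tag{3}$$

At least $N-1$ buyers lose, and each of them has $\lambda_i=\Lambda$. With identical buyers, $E\pi(\Lambda)=\int xG^N$ and $E\Phi_{(2)}=\int B$, where $B=1-G^N-NxG^{N-1}$. Hence

$$CLK_N\ge\int_0^\infty\big[B+(N-1)xG^N\big]\,dy, \tag{4}$$

which rearranges to (1). ∎

PROOF OF LEMMA 6. Let $K\ge1$ be the number of distinct birthdays before the first repeat, so that $EK=b_N$. Since $\Pr(K=k)=(k/N)\Pr(K\ge k)$, we have $\sum_kk\Pr(K\ge k)=N$. That is, $E[K(K+1)]=2N$, and so $1\le b_N\le\sqrt{2N}$.

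Fix $\lambda\ge0$. Let $\Gamma$ have density $ue^{-u}$, so that $\Pr(\Gamma>u)=(1+u)e^{-u}$. By the quantile transform, $(S-\lambda)^+$ is distributed as $z(\Gamma)$ for some bounded nonincreasing function $z$. We claim that, for all $u>0$,

$$z(u)(1-e^{-u})+E\big(z(\Gamma)-z(u)\big)^+\le\pi(\lambda). \tag{5}$$

If $z(u)=0$, this is Lemma 16(ii) with $s=\lambda$. Otherwise take $\lambda\le s<\lambda+z(u)$. Then $\Pr(S\le s)\le(1+u)e^{-u}$, so Lemma 16(i) gives $\Pr(W>s)\ge1-e^{-u}$. Apply Lemma 16(ii) and let $s$ increase to $\lambda+z(u)$. This proves (5).

Put $I(u)=\int_0^uz(t)te^{-t}dt$. The expectation in (5) equals $I(u)-z(u)\big(1-(1+u)e^{-u}\big)$. Thus (5) says that $I+I'\le\pi(\lambda)$ almost everywhere. Since $I(0)=0$, it follows that $I(u)\le\pi(\lambda)(1-e^{-u})$.

The minimum of $N$ independent copies of $\Gamma$ has density $ue^{-u}g(u)$, where $g(u)=N((1+u)e^{-u})^{N-1}$ is nonincreasing. Therefore

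$$E(S^*-\lambda)^+=\int_0^\infty I'g\,du\le\pi(\lambda)\int_0^\infty e^{-u}g\,du=b_N\pi(\lambda).$$

The last claim follows from Lemma 16(iii) and $E\pi(\Lambda')=\int xG^N=M_{N+1}-M_N$. ∎

PROOF OF THEOREM 7. For any $b\ge1$,

$$(N+b)\big[B+(N-1)xG^N\big]-(N-1)\big[1-G^N+bxG^N\big]=(b+1)B-N(N-1)x^2G^{N-1}.$$

The right side is nonnegative, because $B$ is the probability that at least two scores exceed $y$, so $B\ge\binom N2x^2G^{N-2}$. Integrating and using (4),

$$(N+b)\,CLK_N\ge(N-1)\big[M_N+b(M_{N+1}-M_N)\big]. \tag{6}$$

Take $b=b_N$ and apply Lemma 6. Finally, $(b_N+1)/(N+b_N)\le(\sqrt{2N}+1)/(N+\sqrt{2N})\le\sqrt{2/N}$. ∎

PROOF OF THEOREM 8. Let $\Psi(y)=\Pr(\Lambda\le y,\,S^*\le y)$, so that $OPT_N\le\int_0^\infty(1-\Psi)$ by Lemma 3. Define

$$\eta=\frac1{2\sqrt N},\qquad r(y)=\frac{\sqrt N\,x}{1-x},\qquad\kappa(y)=\frac{x}{x+\eta(1-x)}=\frac{2r}{1+2r}.$$

Let $y_1$ be the least $y\ge0$ with $r(y)\le1/6$. We bound $\Psi$ separately above and below $y_1$.

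*Step 1.* By Lemmas 16(iii) and 6,

$$\int_{y_1}^\infty(G^N-\Psi)\le E\big(S^*-\max\{\Lambda',y_1\}\big)^+\le b_N\int_{y_1}^\infty xG^N. \tag{7}$$

*Step 2.* For $0\le\lambda\le y$ with $G(\lambda)>0$, let $t_\lambda(y)=\Pr(W>y\mid\Phi\le\lambda)$. Given $\Phi\le\lambda$, the coordinates remain independent, and each is stochastically increasing in $\lambda$. Hence $t_\lambda(y)$ is nondecreasing in $\lambda$.

If $t_\lambda(y)\le\eta$, Lemma 16(i) gives $\Psi(y)\ge G(\lambda)^N(1-\eta^2)^N\ge\frac34G(\lambda)^N$. Taking the supremum over such $\lambda$,

$$\Psi(y)\ge\tfrac34\Pr\big(\Lambda\le y,\ t_\Lambda(y)\le\eta\big). \tag{8}$$

*Step 3.* We show that $t_\lambda(y)>\eta$ implies $y-\lambda\le\int_\lambda^\infty\kappa$.

Let $D$ be the set of grades with $\Pr(w_j>y,\ \varphi_j\le\lambda)>0$. Let $G_D$ be the distribution function of $\max_{j\in D}\varphi_j$. For $j\in D$, monotonicity shows that $w_j\le y$ implies $\varphi_j\le\lambda$. Hence

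$$\Pr\Big(\max_{j\in D}w_j\le y\Big)=G_D(\lambda)\big(1-t_\lambda(y)\big)\le G_D(\lambda)(1-\eta).$$

Apply Lemma 16(ii) to the grades in $D$. Using $G_D(u)\ge G_D(\lambda)$ for $u\ge\lambda$, and then $G_D\ge G$, we obtain

$$y-\lambda\le\int_\lambda^\infty\frac{1-G_D(u)}{1-(1-\eta)G_D(u)}\,du\le\int_\lambda^\infty\kappa .$$

*Step 4.* By Step 3, for $\lambda<y_1$ the set of $y\in[\lambda,y_1)$ with $t_\lambda(y)\le\eta$ has length at least $\int_\lambda^{y_1}(1-\kappa)-\int_{y_1}^\infty\kappa$. Integrate (8) over $[0,y_1)$, and use $\Pr(\Lambda<y_1)\le G(y)^N$ for $y\ge y_1$. This gives

$$\int_0^{y_1}\Psi\ge\frac34\int_0^{y_1}G^N(1-\kappa)-\frac34\int_{y_1}^\infty G^N\kappa .$$

Together with (7), this yields $OPT_N\le\int_0^\infty(1-\theta G^N)$, where $\theta$ is as follows:

- On $[0,y_1)$, where $r>1/6$, we have $\theta=\dfrac{3}{4(1+2r)}\ge\dfrac1{1+6r}$.
- On $[y_1,\infty)$, where $r\le1/6$, we have $\theta=1-b_Nx-\frac34\kappa\ge1-3r\ge\dfrac1{1+6r}$.

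Bernoulli's inequality gives $G^{-6\sqrt N}=(1+r/\sqrt N)^{6\sqrt N}\ge1+6r$. Therefore

$$OPT_N\le\int_0^\infty\big(1-G^{N+6\sqrt N}\big)\,dy .$$

*Step 5.* Put $\ell=n-1$. Since $1+s^2\le e^s$ for $s\ge0$, we have $1+\ell x^2\le e^{\sqrt\ell x}\le G^{-\sqrt\ell}$. By (1), $CLK_n\ge\int(1-G^{\ell-\sqrt\ell})$. Finally, $\ell\ge N+7\sqrt N+4$ implies $\ell-\sqrt\ell\ge N+6\sqrt N$. ∎

PROOF OF THEOREM 9. Retain each event $\{w_j>\lambda\}$ independently with probability $\rho$. Comparing with (2) shows that $1-G(\lambda)\ge\rho\Pr(W>\lambda)$. By Lemma 16(i) and (ii),

$$E(S^*-\lambda)^+\le N\int_0^\infty\min\Big\{\frac{1-G(\lambda)}\rho,\frac{\pi(\lambda)}s\Big\}^2ds=\frac{2N}\rho\,\pi(\lambda)\big(1-G(\lambda)\big).$$

Let $\Phi'$ be an independent score. Then

$$E\big[\pi(\Lambda)(1-G(\Lambda))\big]=\int_0^\infty x\Pr(\Lambda\le y,\ \Phi'>\Lambda)\,dy\le\int_0^\infty xG^N\Big(x+\frac1{N+1}\Big)dy .$$

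Where $G>0$, we have $1-G^N=xG^N\sum_{l=1}^NG^{-l}\ge xG^N\big(N+\frac12N(N+1)x\big)$. The last integral is therefore at most $2M_N/(N(N+1))$.

Lemma 16(iii) now gives $OPT_N\le\big(1+4/(\rho(N+1))\big)M_N$. Inequality (6) with $b=1$ gives $CLK_N\ge\big(1-2/(N+1)\big)M_N$. The stated bound follows.

Suppose now that the hazard rate is nondecreasing, that $\Pr(w_j>y)>0$, and let $p=\inf\{\varphi_j>y\}$. At each $s\in(y,p)$ the hazard rate is at most $1/(s-y)$. By monotonicity it is at most $1/(p-y)$ throughout $(y,p)$. Thus $\Pr(w_j>p)\ge e^{-1}\Pr(w_j>y)$. ∎

PROOF OF THEOREM 10. Let $G_i$ and $F$ be the distribution functions of $\Phi_i$ and $\Lambda$. Removing buyer $i$ lowers $M$ by $m_i=E\pi_i(\lambda_i)\le\sigma M$, and $M=E\Phi_{(2)}+\sum_im_i$.

Since $\pi_i$ is nonincreasing, $\pi_i(\lambda)F(\lambda)\le m_i$. For $y\ge\lambda$ with $F(\lambda)>0$,

$$\sum_i(1-G_i(y))\le-\ln F(y)\le(1-F(y))(1-\ln F(\lambda)).$$

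Hence $\sum_i\pi_i(\lambda)\le M(1-\ln F(\lambda))$. The Euclidean norm of the vector $(\pi_i(\lambda))_i$ thus satisfies

$$\|\pi(\lambda)\|^2\le\sigma M^2\,\frac{1-\ln F(\lambda)}{F(\lambda)}.$$

The variable $F(\Lambda)$ stochastically dominates a uniform variable. By Jensen's inequality,

$$E\|\pi(\Lambda)\|\le\sqrt\sigma M\int_0^\infty\sqrt{1+s}\,e^{-s/2}ds\le2\sqrt{3\sigma}\,M. \tag{9}$$

Lemma 16 gives $\Pr(S^*>\lambda+s)\le\min\{1,\|\pi(\lambda)\|^2/s^2\}$, so $E(S^*-\lambda)^+\le2\|\pi(\lambda)\|$. Therefore $OPT_N\le(1+4\sqrt{3\sigma})M$.

Next, by (3),

$$M-CLK_N\le\sum_i\int_0^\infty(1-G_i(y))\Pr(\lambda_i\le y,\ i\text{ wins})\,dy .$$

Split the event according to whether $\Phi_i\le y$. The part with $\Phi_i\le y$ contributes $\sum_iE[\pi_i(\Lambda);i\text{ wins}]\le E\|\pi(\Lambda)\|$.

The other part contributes at most $\int_0^1\sum_i\mu_i(I_i^\tau)\,d\tau$. Here $\mu_i(dy)=(1-G_i(y))\Pr(\lambda_i\le y)\,dy$ has total mass $m_i$, and $I_i^\tau=\{y\ge0:1-G_i(y)>\tau\}$.

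For fixed $\tau$ the intervals $I_i^\tau$ are nested. On the $k$th longest one, $\Pr(\lambda_i\le y)\le(1-\tau)^{k-1}$. Its $\mu_i$-measure is therefore at most

$$M\min\{\sigma,(1-\tau)^{k-1}\}\le M\sigma^{3/4}(1-\tau)^{(k-1)/4}.$$

Summing over $k$, and using also $\sum_im_i\le M$,

$$\sum_i\mu_i(I_i^\tau)\le M\min\{1,4\sigma^{3/4}/\tau\}\le M(4/\tau)^{2/3}\sqrt\sigma .$$

The integral over $\tau$ is at most $3\cdot4^{2/3}\sqrt\sigma M$. With (9), the result follows from $6\sqrt3+3\cdot4^{2/3}<18$. ∎

## Appendix C. Proofs of §§4 and 5

PROOF OF THEOREM 11. Fix $H\in[10^4,10^4\sqrt N]$. Put $\varepsilon=10^{-5}/N$ and $q=\varepsilon H\le1/(10\sqrt N)$. Both grades cost $c=10^4H$. Their net values are i.i.d., are at most $H$, and satisfy

$$\Pr(w_j\ge s)=\begin{cases}q/s,&1\le s\le H,\\[2pt] \min\{1,\ q(c+1)/(c+s)\},&-c<s\le1.\end{cases}$$

The revenue curve is continuous and piecewise linear, with slopes $H$, $0$, $-c$. The grades are therefore regular, and $\varphi_j=H\cdot1\{w_j=H\}$. Call a type *top* if some coordinate equals $H$. Then $M_N=H\Pr(\text{some buyer is top})\le2Nq$, and $M_n-M_N\le2(n-N)q$ for $n\ge N$.

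*A menu.* Put $d=H-100$. Offer the following options, with ties broken toward the higher price:

- either grade at price $H$;
- the lottery $(\frac12,\frac12)$ at price $2$;
- the lotteries $(0.99,0.01)$ and $(0.01,0.99)$ at price $2+0.49d$.

A type with $w_1,w_2\ge1$ pays at least $2\cdot1\{w_1+w_2\ge4\}+0.49d\cdot1\{|w_1-w_2|\ge d\}$. These types have probability $q^2$. Conditional on being among them,

$$\Pr(w_1+w_2\ge4)=1-\int_1^3\frac1{s^2}\Big(1-\frac1{4-s}\Big)ds=\frac12+\frac{\ln3}8,$$

$$\Pr(|w_1-w_2|\ge d)\ge2\Pr(w_1=H)\Pr(w_2\le100)=\frac{1.98}H .$$

They therefore contribute at least $2.23q^2$ to the expected payment.

A type with a coordinate below $-100H$ rejects every lottery, and it buys at price $H$ if it is top. Since $\Pr(w_j\ge-100H)\le1.011q$, such types contribute at least $2q(1-1.011q)$.

All other payments are nonnegative, and $H\Pr(\text{top})\le2q$. Hence the expected payment exceeds $H\Pr(\text{top})$ by at least $q^2/5$.

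Call a type *active* if it buys from this menu. Top types are active, and $\Pr(\text{active})\le2\varepsilon+(1.011q)^2\le1/(50N)$.

*The auction.* Offer buyer $i$ the menu if no rival is active. Otherwise, offer him either grade at price $H$ if no lower-indexed rival is top, and offer him nothing if one is.

His offer depends only on the rivals' reports, so this is a dominant-strategy mechanism. If exactly one buyer is active, only he buys. If several are, only the first top buyer, if there is one, buys. The mechanism is therefore feasible, and its profit is

$$H\cdot1\{\text{some buyer is top}\}+\sum_i1\{\text{no rival of }i\text{ is active}\}\big(\text{menu payment of }i-H\cdot1\{i\text{ is top}\}\big).$$

Taking expectations gives $DS_N\ge M_N+Nq^2/6\ge(1+q/12)M_N$. The choice $H=10^4\sqrt N$ proves the two displayed claims.

For (a), note that $\Pr(\varphi_j>y)=\varepsilon$ and $\Pr(w_j>y)\le2q$ for $0\le y<H$. So (2) holds whenever $H\le1/(2\rho)$. Take $H=\min\{1/(2\rho),10^4\sqrt N\}$.

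For (b), take $H=10^4\sqrt N$ and keep the gross values $w_j+c$, which are positive. Set the costs to zero, and add a third grade that every buyer values at exactly $c$. Every score rises by $c$, and so does $M_N$. Run the same auction at the same gross prices, and sell grade 3 to buyer 1 at price $c$ whenever the object is unsold. Incentives are unchanged, and profit also rises by $c$. Since $c=10^9Nq$, the relative gain is still of order $q$. ∎

PROOF OF THEOREM 12. Put

$$p=\frac1{20\sqrt N},\qquad H=N^2,\qquad\varepsilon=\frac{2p}H,\qquad L=3N^5,\qquad\alpha=1-e^{-1/2}.$$

Grades 1 and 2 cost $L$. Each has net value $0,1,2,H$ with probabilities $p,\ p,\ p-\varepsilon,\ \varepsilon$, and net value $-L$ otherwise. Grade 3 has net value $1/8$ with probability $1/(2N)$, and $0$ otherwise.

Call grade 1 or 2 *present* if its net value is not $-L$. Call a type *paired* if both are present, and *top* if some coordinate equals $H$. For $j=1,2$ we have $\varphi_j=H\cdot1\{w_j=H\}$, and $\varphi_3=w_3$. Thus $M_N\le4Np+\alpha/8+o(1)$.

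*Step 1: an upper bound on $DS_N$.* Fix a buyer and the rivals' reports, and let $\lambda\in\{0,\frac18,H\}$ be the highest rival score. We claim that the single-buyer mechanism he faces satisfies

$$E\big[m-\max\{\Phi,\lambda\}X\big]\le p^2\big(\tfrac12\cdot1\{\lambda=0\}+O(1/H)\big), \tag{10}$$

with an absolute constant in the error term.

Condition on $w_3$ and on which grades are present. For grade 3 and for each absent grade $k$, subtract $w_kQ_k$ from $m$ and remove $Q_k$ from $X$. What remains is a single-buyer mechanism for the present grades. Since $w_k\le\Phi$ for the removed grades, the left side of (10) can only increase. If at most one grade is present, the conditional expectation is now at most zero, by individual rationality or by Lemma 2(iii).

Suppose both are present. Raising all payments by $U(0,0)$, we may assume $U(0,0)=0$. Call the nine types in $\{0,1,2\}^2$ *low*. On them $|m|\le2$. Let $k_j$ be the maximum of $Q_j$ over the low types.

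A top type contributes at most $-U$. Imitating a low type that attains $k_1$ shows that $U(H,b)\ge Hk_1-2$ for $b\le2$, and symmetrically for $(a,H)$. The types $(H,b)$ with $b\le2$ have probability $\varepsilon(3p-\varepsilon)$, and $\varepsilon H=2p$. Each low type has probability $p^2(1+O(1/H))$. With $\delta=\min\{\lambda,\frac18\}$, the paired types therefore contribute at most

$$p^2\Big(Y-\delta\sum_{\rm low}X+O(1/H)\Big),\qquad Y:=\sum_{\rm low}m-6(k_1+k_2).$$

With $a,b$ ranging over $\{0,1,2\}$, put

$$s=\tfrac12\big(Q_1(1,2)+Q_2(2,1)\big),\qquad\Delta=\sum_b\big(k_1-Q_1(2,b)\big)+\sum_a\big(k_2-Q_2(a,2)\big)\ge0 .$$

Substituting $m=w\cdot Q-U$ gives

$$Y=\sum_bQ_1(1,b)+\sum_aQ_2(a,1)-\sum_{\rm low}U-2\Delta .$$

The incentive and participation constraints give $U(2,b)\ge Q_1(1,b)$ and $U(a,2)\ge Q_2(a,1)$. In particular, $U(2,2)\ge s$. Hence $Y\le s-2\Delta$.

Monotonicity gives $2s\le Q_1(2,2)+Q_2(2,2)\le1$, so $Y\le\frac12$. Moreover, $k_1+k_2\ge2s$, so

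$$\sum_{\rm low}X\ge3(k_1+k_2)-\Delta+2s\ge8s-\Delta .$$

Thus $Y\le\frac18\sum_{\rm low}X$. This proves (10).

Since $\max\{\Phi_i,\lambda_i\}=\Lambda$, summing (10) over buyers and taking expectations yields

$$DS_N\le4Np+\frac\alpha8+Np^2\,\frac{1-\alpha}2+o(1). \tag{11}$$

*Step 2: a Bayesian mechanism.* Put $\xi=1-2N\varepsilon$ and $\zeta=\xi-9Np^2$, so that $\zeta\to1-9/400$. Call a type *outside* if it is neither top nor paired and has $w_3=1/8$. Assign the following interim options, and give all other types nothing.

| Type | Interim allocation | Payment |
|---|---|---|
| Unpaired, $w_j=H$ | grade $j$ with probability $\xi$ | $\xi H$ |
| Paired, $w_j=H$, other value at most 2 | grade $j$ with probability $\xi$ | $\xi H-\zeta H/2-2$ |
| $(2,2),(2,1),(1,2),(H,H)$ | grades 1 and 2, each with probability $\zeta/2$ | $3\zeta/2$ |
| $(2,0),(0,2)$ | the preferred grade with probability $\zeta/2$ | $\zeta$ |
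| Outside | grade 3 with probability $\beta$ | $\beta/8$ |

These allocations can be delivered together, as follows.

- Serve a type in row 1 or 2 only if no rival is top. This event has probability at least $\xi$.
- Serve a type in row 3 only if no rival is top or paired. This event has probability at least $\zeta$.
- Serve a type in row 4 only if no rival is top, paired, or outside. This event has probability at least $e^{-1/2-9/400}-o(1)>\frac12$.
- If nobody is top or in row 3, serve a uniformly chosen outside buyer, if there is one. This defines $\beta$.

No two of these rules serve different buyers at once. In the first four rows we discard the object at random, so as to obtain exactly the listed probabilities.

Consider incentives for large $N$. Rows 1 and 5 give every type at most zero, and they give their own types zero. A type in row 2 obtains $\zeta H/2+2$, which exceeds the at most $\zeta H/2$ available to it in rows 3 and 4. Type $(H,H)$ obtains $\zeta H-3\zeta/2$ in row 3, which is its best option.

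Low types find row 2 too expensive. They choose as assigned between nothing, row 3, and row 4. Up to the factor $\zeta/2$, these last two offer the bundle at price 3 and one good at price 2. The only remaining deviations are by unpaired types who claim to be paired.

To deter those deviations, run the mechanism above with probability $1-N^{-2}$. Otherwise, pick a buyer uniformly at random and, if his report is paired, give him the lottery $(\frac12,\frac12)$ at net price zero. A paired type obtains the same nonnegative bonus from every paired report, so his incentives are preserved. An unpaired type who reports a paired type obtains at most $H+N^{-3}(H-L)/2\le0$. The modification costs $o(1)$ in profit.

It remains to add up the payments.

- Rows 1 and 2 yield at least $2N\varepsilon(1-\varepsilon)\xi H-6N\varepsilon p\,(\zeta H/2+2)=4Np-6\zeta Np^2-o(1)$.
- Rows 3 and 4 yield $(3\cdot\frac32+2)\zeta Np^2-o(1)$.
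- Some buyer is outside with probability $\alpha-o(1)$, and some buyer is top with probability $o(1)$. An outside buyer and a row 3 buyer are both present with probability at most $3Np^2\alpha+o(1)$. So row 5 yields at least $\frac\alpha8(1-3Np^2)-o(1)$.

Hence

$$OPT_N\ge4Np+\frac\alpha8+Np^2\Big(\frac\zeta2-\frac{3\alpha}8\Big)-o(1).$$

Subtracting (11), and using $Np^2=1/400$,

$$OPT_N-DS_N\ge\frac1{400}\Big(\frac\alpha8-\frac9{800}\Big)-o(1)>9\cdot10^{-5}$$

for large $N$. Since $DS_N\le\sqrt N/5+1$ by (11), the theorem follows. ∎

PROOF OF COROLLARY 14. Let $\varphi$ be the common virtual value function. The mechanism awards the object to a buyer with the highest $W_i$, provided that $\varphi(W_i)>0$, with ties broken by index. Such a buyer has a highest score.

Given the rivals' reports, every grade has the same winning set $A$, and its net price is $\inf A$. The set $A$ is an upper interval between $\{\varphi>\lambda_i\}$ and $\{\varphi\ge\lambda_i\}$. A concave revenue curve equals its majorant, so $(\inf A-\lambda_i)\Pr(A)=E(\varphi-\lambda_i)^+$ for every such nonempty interval.

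These are the only properties used in the proof of Lemma 5. Theorems 7–9 use the clock auction only through that lemma. ∎

## Endnote

1. Requiring only interim participation would not change $DS_N$. Against any rival reports, a buyer's utility is smallest at his lowest type. Adding that utility to all of his payments restores ex post participation and does not lower expected profit.
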